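# Pure Exploration with Infinite Answers and Arbitrary Distributions: A Helly-Type Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which pure exploration problems admit an asymptotically optimal algorithm when the arms have arbitrary distributions and the set of correct answers may be infinite. The deciding quantity is the Helly number of the correct-answer sets. If it is finite, the optimal sample complexity has an exact leading constant, and one algorithm attains it at all instances of any dominated model. This covers fixed-accuracy estimation of every functional with values in $\mathbb R^d$. The proof amplifies confidence without losing a constant factor, by bagging at many scales. For countable compositions of problems, a finite Helly number is also necessary. Intervals always admit an optimal algorithm, whereas unions of two intervals allow a model in which no algorithm is within any factor of the optimum. With infinitely many arms, the best possible competitive ratio is exactly the Helly number.

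## 1 INTRODUCTION

A *pure exploration* problem asks a learner to answer a question about $K$ unknown distributions $\nu=(\nu_k)_{k\in[K]}$, which it samples in an order of its choice. The question assigns to each instance a set $\mathcal X^\star(\nu)$ of correct answers. The learner may be wrong with probability at most $\delta$ on every instance of a model $\mathcal M$, and it wants to stop early on the instance that it faces. An algorithm is *asymptotically optimal* if, as $\delta\to0$, it does as well on each instance as the best algorithm designed for that instance.

For one-parameter exponential families, such algorithms are known for increasingly general questions. Building on Chernoff (1959), Garivier and Kaufmann (2016) solved best-arm identification. Degenne and Koolen (2019) allowed several correct answers among finitely many. Poiani et al. (2026) allowed infinitely many under a continuity assumption, which brought estimation and equilibrium computation into the theory, and they asked what happens without it. All these methods settle on an answer that is easy to certify, and then rule out the models for which it is wrong.

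A second line of work removes the parametric assumption. Ram and Ramdas (2026) found the optimal rate for testing an arbitrary i.i.d. null. Degenne and Serré (2026) showed that every dominated bandit model admits an optimal algorithm, provided that each instance has *exactly one* correct answer in a countable set.

Uniqueness makes confidence free to amplify: if we run an algorithm $r$ times and require agreement, $\delta$ becomes $\delta^r$. When many answers are correct, the runs disagree. Taking their median gives only about $\delta^{r/2}$, which doubles the leading constant. To our knowledge, it was open whether optimal algorithms exist in general models even for estimating one real functional.

In this work, we determine when this loss can be removed.

### 1.1 Contributions

**(i)** If the correct-answer sets have finite Helly number, the optimal expected stopping time is $(T^*(\nu)+o(1))\log(1/\delta)$, and one algorithm attains it on any dominated model (Theorem 2). We assume no continuity of $\mathcal X^\star$ and no moment or tail condition. Estimation in separable Banach spaces and general-sum equilibria are covered at all but countably many accuracies (Corollary 1).

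**(ii)** For convex sets in $\mathbb R^d$ and for finitely many answers, $1/T^*(\nu)$ is the best rate at which a fixed answer can be certified (Theorem 3). This fails in general. In one Gaussian estimation problem, the Kullback–Leibler formula predicts rate $9/2$, fixed answers achieve rate $0$, and the true rate is $2$ (Proposition 1).

**(iii)** We identify an obstruction, the *Helly chain*, under which every algorithm can be made arbitrarily suboptimal (Theorem 4). This gives necessary and sufficient conditions for countable compositions, for VC classes, and for countable answer spaces (Corollary 2).

**(iv)** With countably many arms, the best competitive ratio equals the Helly number (Theorem 5).

**Additional Related Works.** Our last step, choosing among countably many procedures, follows Degenne and Serré (2026); see also Ramdas (2026). Boosting confidence with a median goes back to Nemirovski and Yudin (1983), and bagging to Breiman (1996). Minsker (2023) symmetrizes the median of means to obtain sharp constants in mean estimation. The recursion in Lemma 1 is close in spirit to the covering argument of Ornstein and Weiss (1983) and to the iterative argument of Hayashi and Yamasaki (2025). A Helly number also governs proper PAC learning (Bousquet et al., 2020). Sun et al. (2027) give a scalar estimation problem that violates the continuity assumption of Poiani et al.; Theorem 2 covers it.

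## 2 PRELIMINARIES

**Mathematical Background.** Observations lie in a standard Borel space, and answers lie in a Polish space $\mathcal X$. "Measurable" means universally measurable, a property preserved by composition. We write $|\mathbf n|=\sum_k n_k$ for $\mathbf n\in\mathbb N^K$, and $|q|$ for the mass of a measure $q$. A set of instances is *dominated* if all its arms have densities with respect to one $\sigma$-finite measure.

A class $\mathcal W$ of Borel sets is *Glivenko–Cantelli* if, for every probability measure $q$, its empirical measures satisfy $\mathbb E\sup_{W\in\mathcal W}|q_n(W)-q(W)|\to0$. This holds for half-spaces of $\mathbb R^d$, for analytic families of compact sets with finite VC dimension, and for every class on a countable space (Dudley, 1999).

**Learning Model.** The model $\mathcal M$ is any set of instances, and each $\mathcal X^\star(\lambda)$ is a nonempty Borel set. The number $K$ of arms is finite, except in Section 6.2. An algorithm receives $\delta$, samples adaptively, may randomize, stops at a time $\tau_\delta$, and returns $\hat x$. It is *$\delta$-correct* if
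$$\mathbb P_\lambda(\tau_\delta<\infty,\ \hat x\notin\mathcal X^\star(\lambda))\le\delta\qquad\text{for all }\lambda\in\mathcal M .$$
Throughout, $L=\log(1/\delta)$. Let $\mathrm{OPT}_\delta(\nu)$ be the infimum of $\mathbb E_\nu[\tau_\delta]$ over $\delta$-correct algorithms. An algorithm is *asymptotically optimal at $\nu$* if
$$\limsup_{\delta\to0}\mathbb E_\nu[\tau_\delta]/L\le\liminf_{\delta\to0}\mathrm{OPT}_\delta(\nu)/L .$$

**Alternative Models.** We write $\neg x=\{\lambda\in\mathcal M:x\notin\mathcal X^\star(\lambda)\}$.

**Divergences.** A *rule* with *design* $\mathbf n$ draws $n_k$ samples from each arm $k$, and then answers or abstains. It may randomize. Its *error* is the supremum over $\mathcal M$ of the probability of returning a wrong answer. Let $e_n(\nu,p)$ be the infimum of the error over rules with $|\mathbf n|\le n$ that answer with probability at least $p$ under $\nu$. Define
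$$D(\nu)=\sup_{p\in(0,1)}\limsup_{n\to\infty}\frac1n\log\frac1{e_n(\nu,p)},\qquad T^*(\nu)=\frac1{D(\nu)} .$$
For $\Lambda\subseteq\mathcal M$, define
$$G(\nu,\Lambda)=\sup_{\mathbf n\neq0,\ E}\ \frac1{|\mathbf n|}\mathbb E_\nu[\log E].$$
Here $E$ ranges over positive statistics of a sample with design $\mathbf n$ such that $\log E$ is bounded and $\mathbb E_\lambda[E]\le1$ for all $\lambda\in\Lambda$. This is the testing rate studied by Ram and Ramdas (2026) for one arm and by Degenne and Serré (2026) for several. These works give conditions, such as a finite alphabet, under which it equals the classical value $\sup_\omega\inf_{\lambda\in\Lambda}\sum_k\omega_k\mathrm{KL}(\nu_k,\lambda_k)$.

## 3 LOWER BOUND

### 3.1 Helly Numbers and Helly Chains

**Assumption 1.** Every $\mathcal X^\star(\lambda)$ belongs to a family $\mathcal C$ of nonempty compact subsets of $\mathcal X$. This family is analytic (for example, Borel) in the Hausdorff topology.

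The second sentence is needed only for measurability. The assumption is in force except in Theorem 1, Corollary 1 and Lemmas 1, 2, 4 and 5.

**Definition 1 (Helly number).** For $C_0\in\mathcal C$, let $h(C_0)$ be the least $h\ge1$ with the following property: every subfamily of $\mathcal C$ with no common point in $C_0$ contains at most $h$ sets with no common point in $C_0$. Set $h(C_0)=\infty$ if there is no such $h$. We write $h(\nu)=h(\mathcal X^\star(\nu))$ and $h(\mathcal C)=\sup_{C_0}h(C_0)$.

**Examples.**

- Singletons have $h=1$, and $h(C_0)\le|C_0|$ always holds.
- Convex sets in $\mathbb R^d$ have $h\le d+1$, by Helly's theorem. This includes $\{x:\|x-f(\nu)\|\le\epsilon\}$ for any norm and any map $f:\mathcal M\to\mathbb R^d$. It also includes the $\epsilon$-equilibria of zero-sum matrix games.
- Let $\mathcal C^{\mathbb N}$ be the family of countable products of members of $\mathcal C$. It describes countable *compositions* of problems. Products fail to intersect only if they do so in some coordinate, so $h(\mathcal C^{\mathbb N})\le h(\mathcal C)$. In particular, estimating countably many real functionals in supremum norm has $h\le2$.

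**Definition 2 (Helly chain).** A *Helly chain* consists of a set $C_0\in\mathcal C$, finite families $\mathcal G_j\subseteq\mathcal C$ that each have no common point in $C_0$, and probability measures $q_j$ on $C_0$ such that
$$\eta_j:=\sup\{q_j(\mathcal X\setminus C):C\in\mathcal G_i,\ i\ge j\}\to0 .$$

A union bound gives $\eta_j\ge1/h(C_0)$, so a chain forces $h(C_0)=\infty$. Unions of two closed subintervals of $[0,1]$ contain a chain. Take $C_0=[0,1]$, let $q_j$ be Lebesgue measure, and for $j\ge3$ let $\mathcal G_j$ consist of the sets $[0,1]\setminus(\frac{i-1}j,\frac{i+1}j)$ with $0\le i\le j$.

### 3.2 Sample Complexity Lower Bound

**Theorem 1 (Lower Bound).** *For every problem, every $\nu\in\mathcal M$, every $\delta$-correct algorithm and every $0<T<T^*(\nu)$, we have $\mathbb P_\nu(\tau_\delta\le TL)\to0$ as $\delta\to0$. Hence $\liminf_{\delta\to0}\mathrm{OPT}_\delta(\nu)/L\ge T^*(\nu)$.*

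The proof is short (Appendix A), because the definition of $D(\nu)$ is generous. It accepts rules that work only along a sparse sequence of sample sizes, only with a small probability $p$, and only at $\nu$. The difficulty is to attain this rate at all sample sizes, with probability tending to one, and without knowing $\nu$.

## 4 FAILURE OF STICKING TO AN ANSWER

Certifying one fixed answer gives rate $\sup_xG(\nu,\neg x)$. The next example shows that this can be useless.

**Proposition 1.** *Consider one arm with law $\mathcal N(\theta,I)$ on $\mathbb R^{\mathbb N}$, where $\theta\in\{0\}\cup\{3\mathbf e_i,-\mathbf e_i:i\in\mathbb N\}$ and $\mathbf e_i$ is the $i$-th unit vector. The correct answers are those with $\|x-\theta\|_\infty\le3/2$. At $\theta=0$,*
$$\sup_x\inf_{\lambda\in\neg x}\mathrm{KL}(\nu,\lambda)=\tfrac92,\qquad D(\nu)=2,\qquad\sup_xG(\nu,\neg x)=0 .$$

Here $h\le2$, and the true rate is the Chernoff information between two alternatives. An optimal answer has to depend on the noise in the sample. An algorithm for all problems of finite Helly number must therefore aggregate different answers.

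## 5 AN OPTIMAL FRAMEWORK

### 5.1 Multi-Scale Bagging

**Theorem 2 (Main Theorem).** *Let $\mathcal M_0\subseteq\mathcal M$ be dominated. There is an algorithm, $\delta$-correct on all of $\mathcal M$, such that*
$$\lim_{\delta\to0}\frac{\mathbb E_\nu[\tau_\delta]}{\log(1/\delta)}=T^*(\nu)\qquad\text{for every }\nu\in\mathcal M_0\text{ with }h(\nu)<\infty .$$
*Moreover, at every $\nu\in\mathcal M$ with $h(\nu)<\infty$, we have $\mathrm{OPT}_\delta(\nu)/L\to T^*(\nu)$, and $\frac1n\log(1/e_n(\nu,p))\to D(\nu)$ for every $p\in(0,1)$.*

The core of the algorithm is the procedure below. A *block* is a sample with a fixed design $\mathbf a$.

> **Multi-Scale Bagging.** *Input:* rules $\phi_1,\dots,\phi_J$ that use $m_1\ll\dots\ll m_J$ blocks and answer in $C_0$; a threshold $M$; $h=h(C_0)$; and $n$ blocks of data.
>
> 1. Apply each $\phi_j$ to every $m_j$-tuple of blocks, giving each tuple weight $n^{-m_j}$. Discard the abstentions, and let $\hat q$ be the resulting measure on answers.
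> 2. If $|\hat q|<hM$, abstain.
> 3. Otherwise, return a point that lies in every $C\in\mathcal C$ with $\hat q(\mathcal X\setminus C)<|\hat q|/h$.

**Proof Sketch of Theorem 2.** The point in Step 3 exists by the Helly property. If it is wrong, then wrong answers have $\hat q$-weight at least $M$.

Suppose that $\phi_j$ has error $e^{-\kappa m_j}$. At a single scale, the probability of being wrong on a fraction $u$ of the tuples is at most about $e^{-u\kappa n}$. Taking $u=1/h$ gives the usual loss of a factor $h$.

We show that well-separated scales combine as if they were independent. The probability of being wrong on fractions $u_1,\dots,u_J$ is at most about
$$\exp\Big(-\kappa n\Big(1-\prod_j(1-u_j)\Big)\Big).$$
If $\sum_ju_j\ge M$, the exponent is at least $\kappa n(1-e^{-M})$. The Helly number thus affects only the number $J$ of scales that we need, and it disappears from the rate.

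The procedure uses finitely many rules, so it also works in a neighborhood of $\nu$. A dominated model is covered by countably many such neighborhoods, and $o(L)$ samples suffice to select a good procedure. The full proof is in Appendices B and C.

**Approximate Helly properties.** The same argument applies when aggregation loses a little accuracy.

**Corollary 1.** *Let $\mathcal X_\epsilon(\lambda)=\{x:\Delta(\lambda,x)\le\epsilon\}$ for $\epsilon>0$, and suppose that one of the following holds:*

- *(a) $\mathcal X$ is a separable Banach space and $\Delta(\lambda,x)=\|x-f(\lambda)\|$ for an arbitrary map $f$;*
- *(b) $\mathcal X$ is a compact metric space, and the functions $\Delta(\lambda,\cdot)$ are uniformly equicontinuous with minimum $0$.*

*Let $\mathcal M_0\subseteq\mathcal M$ be dominated. There are $\delta$-correct algorithms $\mathcal A_\epsilon$ for the problems $\mathcal X_\epsilon$ such that, for each $\nu\in\mathcal M_0$, the algorithm $\mathcal A_\epsilon$ is asymptotically optimal at $\nu$ for all but countably many $\epsilon$.*

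Case (a) includes density estimation in $L^1$. Case (b) includes $\epsilon$-Nash equilibria of finite general-sum games with bounded payoffs, a case left open by Poiani et al. (2026).

### 5.2 When a Fixed Answer Suffices

**Theorem 3.** *Suppose that (a) the members of $\mathcal C$ are convex subsets of $\mathbb R^d$, or (b) $\mathcal C$ is Glivenko–Cantelli and has no Helly chain. Then, for every $\nu\in\mathcal M$,*
$$T^*(\nu)^{-1}=\sup_{x\in\mathcal X^\star(\nu)}G(\nu,\neg x).$$
*For every dominated $\mathcal M_0\subseteq\mathcal M$, one $\delta$-correct algorithm is asymptotically optimal at all $\nu\in\mathcal M_0$.*

Case (b) includes every finite answer space. The theorem is thus the distribution-free form of the characteristic time of Degenne and Koolen (2019) and, for convex sets, of that of Poiani et al. (2026).

## 6 LIMITS OF OPTIMALITY

### 6.1 Problems with No Optimal Algorithm

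**Theorem 4.** *Suppose that $\mathcal C$ has a Helly chain, and let $\Psi:(0,1)\to(0,\infty)$ be any function. There is a one-armed model on a countable alphabet, with correct sets in $\mathcal C$, that contains instances $(\nu_s)_s$ and satisfies the following.*

- *(i) For every $\delta$, some $\delta$-correct algorithm has a deterministic sample size.*
- *(ii) $\mathrm{OPT}_\delta(\nu_s)\le L+2\sqrt L$ for all $s$ and $\delta$.*
- *(iii) For every $\delta$-correct algorithm, there is an $s$ with $\limsup_{\delta\to0}\mathbb E_{\nu_s}[\tau_\delta]/\Psi(\delta)=\infty$.*

Say that $\mathcal C$ *admits optimal algorithms* if every dominated model with finitely many arms and correct sets in $\mathcal C$ has an algorithm that is asymptotically optimal at all its instances.

**Corollary 2 (Dichotomy).**

- *(a) $\mathcal C^{\mathbb N}$ admits optimal algorithms if and only if $h(\mathcal C)<\infty$.*
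- *(b) A Glivenko–Cantelli family admits optimal algorithms if and only if it has no Helly chain.*

In particular, compact intervals admit optimal algorithms, and unions of two intervals do not.

### 6.2 Infinitely Many Arms

Multi-scale bagging applies all its rules to the same data. With infinitely many arms, different scales may need different arms, and the factor $h$ returns.

**Theorem 5.** *Let the set of arms be countable.*

- *(i) For every dominated $\mathcal M_0\subseteq\mathcal M$, one $\delta$-correct algorithm satisfies, at every $\nu\in\mathcal M_0$ with $h(\nu)<\infty$,*
$$\limsup_{\delta\to0}\mathbb E_\nu[\tau_\delta]/L\le h(\nu)\liminf_{\delta\to0}\mathrm{OPT}_\delta(\nu)/L .$$
- *(ii) Let $C_0\in\mathcal C$ have $2\le h=h(C_0)<\infty$. There is a model on a finite alphabet, with correct sets in $\mathcal C$, that contains instances $\nu_s$ with $\mathcal X^\star(\nu_s)=C_0$ and $\mathrm{OPT}_\delta(\nu_s)\le\lceil L\rceil$. Every $\delta$-correct algorithm has $\limsup_{\delta\to0}\mathbb E_{\nu_s}[\tau_\delta]/L\ge h$ for some $s$.*

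## 7 FUTURE WORK

Our upper bounds are existence results. The list of procedures is obtained non-constructively, and we give no running time or rate of convergence. It would be useful to make multi-scale bagging explicit for concrete functionals. Corollary 2 leaves one case open: a single family that has infinite Helly number, has no chain, and is not Glivenko–Cantelli. Finally, Corollary 1 excludes countably many accuracies, and we do not know whether this is necessary for Euclidean balls in infinite dimension.

---

# Supplementary Material

## A Proofs of the Lower Bound and of the Example

**Proof of Theorem 1.** Suppose that $\mathbb P_\nu(\tau_\delta\le TL)\ge p>0$ along a sequence $\delta\to0$. Fix an integer $B\ge1$ and let $m=\lceil TL/B\rceil$. Let $N_k$ be the final number of pulls of arm $k$.

On $\{\tau_\delta\le TL\}$, the vector $(\lceil N_k/m\rceil)_k$ lies in $\{0,\dots,B\}^K$ and has sum at most $B+K$. Hence there is an $\mathbf a$ with $|\mathbf a|\le B+K$ such that, with $\nu$-probability at least $p'=p(B+1)^{-K}$, the algorithm stops with $N_k\le ma_k$ for all $k$.

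Draw a sample with design $m\mathbf a$, simulate the algorithm on it, and abstain if the algorithm needs more data. This rule shows that $e_{m(B+K)}(\nu,p')\le\delta$. Therefore $D(\nu)\ge B/(T(B+K))$. Letting $B\to\infty$ gives $T\ge T^*(\nu)$, a contradiction.

The bound on $\mathrm{OPT}_\delta$ follows by choosing a nearly optimal algorithm for each $\delta$. ∎

**Proof of Proposition 1.** No answer is correct for both $3\mathbf e_i$ and $-\mathbf e_i$. So every $\neg x$ contains one of them for each $i$, and $\neg0=\{3\mathbf e_i:i\in\mathbb N\}$. This gives the value $9/2$.

Fix a sample size $n$. Let $F$ be a bounded statistic, and let $g_i$ be a fixed square-integrable function applied to the $n$ observations of coordinate $i$. Approximating $F$ in $L^2$ by a function of finitely many coordinates gives
$$\mathbb E_0[Fg_i]\to\mathbb E_0[F]\,\mathbb E_0[g_1]\qquad(i\to\infty).\tag{1}$$
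The likelihood ratios $\Lambda_i^+$ of $3\mathbf e_i$ and $\Lambda_i^-$ of $-\mathbf e_i$ against $0$ have this form. By (1), every $E$ in the definition of $G(\nu,\neg x)$ has $\mathbb E_0[E]\le1$. Jensen's inequality gives $G(\nu,\neg x)=0$.

Let $\Phi$ be the standard normal distribution function. Return $x_i=3/2$ if the sample mean of coordinate $i$ is at least $1$, and $x_i=0$ otherwise. Both values are correct when $\theta_i=0$, so this rule has error $\Phi(-2\sqrt n)$.

Conversely, let a rule have error $e$ and answer on an event $A$ with $\mathbb P_0(A)\ge p$. Each answer is wrong for $3\mathbf e_i$ or for $-\mathbf e_i$, so by (1),
$$2e\ge\mathbb E_0[\mathbf 1_A\min(\Lambda_i^+,\Lambda_i^-)]\to2\,\mathbb P_0(A)\,\Phi(-2\sqrt n).$$
Thus $p\,\Phi(-2\sqrt n)\le e_n(\nu,p)\le\Phi(-2\sqrt n)$, and $D(\nu)=2$. ∎

## B Multi-Scale Bagging

We write $Q^m$ for the $m$-fold product of $Q$. We use two standard facts (Hoeffding, 1963). Let $g$ be a function of $m$ arguments with values in $[0,1]$, and let $\hat P$ be the empirical measure of $n\ge m$ points. Let $U$ be the average of $g$ over tuples of distinct indices.

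- **(U1)** We have $|U-\int g\,d\hat P^m|\le m^2/n$.
- **(U2)** $U$ is the average, over all permutations of the sample, of the mean of $g$ over $\lfloor n/m\rfloor$ disjoint consecutive tuples.

**Lemma 1 (Multi-scale inequality).** *Let $m_1<\dots<m_J$ be integers with integer ratios $b_j=m_j/m_{j-1}$, and let $\kappa>0$. Let $P$ be a probability measure on $\mathcal Y$, and let $W_j\subseteq\mathcal Y^{m_j}$ satisfy $P^{m_j}(W_j)\le e^{-\kappa m_j}$. Let $\hat P$ be the empirical measure of $n\ge m_J$ independent draws from $P$, and let $n'=m_J\lfloor n/m_J\rfloor$. For every $M>0$,*
$$\mathbb P\Big(\sum_{j=1}^J\hat P^{m_j}(W_j)\ge M\Big)\le\exp\Big(-n'\Big[\kappa\Big(1-e^{-M}-\sum_{j=2}^Jb_j^{-1/2}-\frac{m_J^2}n\Big)-\sum_{j=1}^J\frac1{m_j}\Big]\Big).$$

*Proof.* Define $g_j:\mathcal Y^{m_j}\to[0,1]$ recursively, starting from $g_1=\mathbf 1_{W_1}$. For $j\ge2$, cut the argument into $b_j$ consecutive pieces of length $m_{j-1}$. Let $\bar g_{j-1}$ be the average of $g_{j-1}$ over these pieces, and set
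$$g_j=\mathbf 1_{W_j}+\mathbf 1_{W_j^c}\,\bar g_{j-1}.$$
Thus $g_j$ is the fraction of the tuple that is covered by pieces lying in some $W_i$ with $i\le j$.

*Step 1: a large covered fraction is unlikely.* Let $Z_j=\int e^{\kappa m_jg_j}\,dP^{m_j}\ge1$. Then $Z_1\le2$. Splitting the integral according to $W_j$, and using the independence of the pieces, gives
$$Z_j\le1+Z_{j-1}^{b_j}\le2Z_{j-1}^{b_j}.$$
Hence $\log Z_J\le m_J\sum_j1/m_j$. Let $U$ be the average of $g_J$ over tuples of distinct indices. By (U2) and Jensen's inequality,
$$\mathbb E\big[e^{\kappa n'U}\big]\le Z_J^{n'/m_J}\le\exp\Big(n'\sum_j1/m_j\Big).\tag{2}$$

*Step 2: the scales cover almost independently.* Let $Q$ be any probability measure on $\mathcal Y$, and let $v_j=\int(1-g_j)\,dQ^{m_j}$. Under $Q^{m_j}$, the variable $1-\bar g_{j-1}$ has mean $v_{j-1}$ and standard deviation at most $b_j^{-1/2}$. Since $1-g_j=\mathbf 1_{W_j^c}(1-\bar g_{j-1})$,
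$$v_j\le\big(1-Q^{m_j}(W_j)\big)v_{j-1}+b_j^{-1/2}.$$
Iterating gives
$$v_J\le\exp\Big(-\sum_jQ^{m_j}(W_j)\Big)+\sum_{j\ge2}b_j^{-1/2}.$$

Take $Q=\hat P$. By (U1), the event in the statement implies $U\ge1-e^{-M}-\sum_{j\ge2}b_j^{-1/2}-m_J^2/n$. Markov's inequality and (2) finish the proof. ∎

From now on, a block consists of $a_k$ samples from each arm $k$ and an independent uniform seed. A rule with design $m\mathbf a$ is then a deterministic function of $m$ i.i.d. blocks. Given rules $\phi_j$ and $n$ blocks with empirical measure $\hat P$, define
$$\hat q(W)=\sum_{j\le J}\hat P^{m_j}(\phi_j\in W),\qquad W\subseteq\mathcal X .$$

**Lemma 2.** *Let $0<\gamma<D(\nu)$. There exist a design $\mathbf a\ne0$, numbers $p,M>0$, and rules $\phi_j$ with designs $m_j\mathbf a$, where $m_1<m_2<\cdots$, with the following properties.*

- *(a) Each $\phi_j$ returns only answers in $\mathcal X^\star(\nu)$, and it answers with probability at least $p$ under $\nu$.*
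- *(b) For every $J$, there is an $n_0$ such that, for all $n\ge n_0$ and all $\lambda\in\mathcal M$,*
$$\mathbb P_\lambda\big(\hat q(\mathcal X\setminus\mathcal X^\star(\lambda))\ge M\big)\le e^{-\gamma n|\mathbf a|}.$$

*Proof.* Fix $\gamma<\gamma_1<\gamma_2<D(\nu)$. For some $p>0$ and infinitely many $t$, there is a rule with design $\mathbf n_t$, where $|\mathbf n_t|\le t$, that has error at most $e^{-\gamma_2t}$ and answers with $\nu$-probability at least $2p$. Make it abstain whenever its answer is outside $\mathcal X^\star(\nu)$. For large $t$, it satisfies (a).

Pass to a subsequence along which $\mathbf n_t/t\to\omega$. Choose an integer $B$ with $(B+K)\gamma_1<B\gamma_2$. Set $a_k=\lfloor B\omega_k\rfloor+1$, so that $|\mathbf a|\le B+K$, and let $\kappa=\gamma_1|\mathbf a|$.

Given any integer $m'\ge1$, let $m$ be the least multiple of $m'$ with $m\ge t/B$. For large $t$, we have $m\mathbf a\ge\mathbf n_t$ coordinatewise and $\kappa m\le\gamma_2t$. Ignoring the extra samples gives a rule with design $m\mathbf a$ and error at most $e^{-\kappa m}$.

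We can therefore choose $m_1,m_2,\dots$ recursively, with $m_1$ and the integer ratios $b_j$ as large as we wish. Choose them and $M$ so that
$$\kappa\Big(1-e^{-M}-\sum_{j\ge2}b_j^{-1/2}\Big)-\sum_{j\ge1}\frac1{m_j}>\gamma|\mathbf a| .$$
Then (b) follows from Lemma 1 with $W_j=\{\phi_j\in\mathcal X\setminus\mathcal X^\star(\lambda)\}$. ∎

## C Algorithm Analysis

### C.1 Rounding

Let $\mathcal X^\circ$ be a correspondence with nonempty Borel values $\mathcal X^\circ(\lambda)\subseteq\mathcal X^\star(\lambda)$. We say that $\mathcal X^\circ$ *rounds into* $\mathcal X^\star$ at $\nu$, with constant $c\in(0,1]$, if there are measurable maps $\rho_R:\mathcal X^\circ(\nu)^R\to\mathcal X$, for $R\ge1$, such that for all $\lambda\in\mathcal M$,
$$\#\{i:x_i\notin\mathcal X^\circ(\lambda)\}<cR\ \Longrightarrow\ \rho_R(x_1,\dots,x_R)\in\mathcal X^\star(\lambda).$$

**Lemma 3.** *If $h=h(\nu)<\infty$, then $\mathcal X^\star$ rounds into itself at $\nu$ with $c=1/h$.*

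*Proof.* Let $C_0=\mathcal X^\star(\nu)$ and $y\in C_0^R$. Call $C\in\mathcal C$ *heavy* if it misses fewer than $R/h$ entries of $y$. Any $h$ heavy sets share an entry of $y$. So the intersection $\Gamma(y)$ of $C_0$ with all heavy sets is nonempty and compact. It remains to select a point of $\Gamma(y)$ measurably.

For closed $F$, compactness shows that $\Gamma(y)\cap F=\emptyset$ if and only if finitely many heavy sets have no common point in $C_0\cap F$. By Assumption 1, this is an analytic condition on $y$. Hence $\{y:\Gamma(y)\cap V\ne\emptyset\}$ is universally measurable for every open $V$. A correspondence with this property and with nonempty closed values in a Polish space has a measurable selection (Kuratowski and Ryll-Nardzewski, 1965). ∎

### C.2 Certifiers

A *certifier of cost $T$* has two components.

- A *probe*, which is a bounded statistic $s$ of a bounded number of pulls of finitely many arms.
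- Procedures $\psi_\ell$, for $\ell\in\mathbb N$, which pull at most $T\ell$ times, then answer or abstain, and have error at most $e^{-\ell}$.

We require that the probability that $\psi_\ell$ abstains tends to $0$ as $\ell\to\infty$, uniformly over $\{\lambda:\mathbb E_\lambda[s]\ge1\}$. The certifier *covers* $\nu$ if $\mathbb E_\nu[s]>3$. It suffices to define $\psi_\ell$ for large $\ell$, since the other procedures can abstain at once.

**Lemma 4 (Amplification).** *Suppose that $\mathcal X^\circ$ rounds into $\mathcal X^\star$ at $\nu$. Let $D^\circ(\nu)$ be the rate $D(\nu)$ of the problem $\mathcal X^\circ$. For every $T>1/D^\circ(\nu)$, some certifier of cost $T$ for $\mathcal X^\star$ covers $\nu$. Its procedures are rules.*

*Proof.* Apply Lemma 2 to $\mathcal X^\circ$ with $1/T<\gamma<D^\circ(\nu)$, and fix $J>6M/(cp)$.

The rule $\psi_\ell$ draws $n=\lfloor T\ell/|\mathbf a|\rfloor$ blocks $Y_1,\dots,Y_n$. It lists the answers $\phi_j(Y_{i_1},\dots,Y_{i_{m_j}})$ for all $j\le J$ and all $(i_1,\dots,i_{m_J})\in[n]^{m_J}$, omitting abstentions. The counting measure of this list is $n^{m_J}\hat q$. If $|\hat q|\ge M/c$, the rule returns the rounding of the list. Otherwise it abstains.

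If the returned answer is wrong for $\lambda$, then
$$\hat q(\mathcal X\setminus\mathcal X^\circ(\lambda))\ge c|\hat q|\ge M .$$
By Lemma 2, the error is at most $e^{-\gamma n|\mathbf a|}\le e^{-\ell}$ for large $\ell$.

As the probe, take
$$s=\frac c{2M}\,\#\{j\le J:\phi_j(Y_1,\dots,Y_{m_j})\text{ answers}\}.$$
Then $\mathbb E_\nu[s]\ge cJp/(2M)>3$. Moreover, $|\hat q|=\frac{2M}c\int s\,d\hat P^{m_J}$. By (U1) and (U2), this integral differs from $\mathbb E_\lambda[s]$ by $O(n^{-1/2})$ in $L^2$, uniformly in $\lambda$. So $\mathbb P_\lambda(|\hat q|<M/c)\to0$ uniformly over $\{\lambda:\mathbb E_\lambda[s]\ge1\}$. ∎

**Lemma 5 (Selection).** *Let the set of arms be finite or countable, and let $\mathcal M_0\subseteq\mathcal M$ be dominated. There is a $\delta$-correct algorithm with $\limsup_{\delta\to0}\mathbb E_\nu[\tau_\delta]/L\le T$ whenever $\nu\in\mathcal M_0$ is covered by a certifier of cost $T$.*

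*Proof.* Give $\mathcal M_0$ the topology of total variation convergence on each arm. It is second countable, because the densities lie in a separable $L^1$ space. The set that a certifier covers is open. By Lindelöf's property, for each rational $T$, countably many certifiers of cost $T$ cover all instances of $\mathcal M_0$ that are covered at that cost. Enumerate these as $(T^i,s^i,\psi^i)_{i\ge1}$, repeating entries if needed. If there are none, there is nothing to prove.

An *attempt at level $\ell$* makes one dummy pull and then proceeds as follows.

1. For each $i\le I(\ell)$, average $\lceil\sqrt\ell\rceil$ independent copies of $s^i$. Keep $i$ if the average is at least $2$.
2. For a kept $i$ of least cost, run $\psi^i_\ell$ on fresh samples.

The attempt fails if nothing is kept or if $\psi^i_\ell$ abstains. Here $I(\ell)$ is the largest $I\le\ell$ for which the following hold for the first $I$ certifiers, uniformly over instances. We set $I(\ell)=0$ if there is no such $I$.

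- Step 1 uses at most $\ell^{2/3}$ pulls, and $T^i\le\ell$ for all $i\le I$.
- With probability at least $1-\ell^{-2}$, all averages are within $1$ of their means.
- Each $\psi^i_\ell$ abstains with probability at most $1/I$ on instances with $\mathbb E[s^i]\ge1$.

For fixed $I$, these conditions hold for all large $\ell$, by Hoeffding's inequality and the definition of a certifier. So $I(\ell)\to\infty$.

The algorithm makes independent attempts at levels $\lceil L\rceil+1,\lceil L\rceil+2,\dots$, until one of them answers. Its error is at most $\sum_{r\ge1}e^{-L-r}<2\delta/3$.

Suppose that certifier $i$ covers $\nu$ and that $I(\ell)\ge i$. When all averages are accurate, $i$ is kept, and every kept probe has mean at least $1$. So the attempt uses at most $T^i\ell+\ell^{2/3}+2$ pulls in expectation, and it fails with probability at most $\ell^{-2}+1/I(\ell)$. Let $f_L\to0$ be the supremum of this failure bound over $\ell\ge L$. Then
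$$\mathbb E_\nu[\tau_\delta]\le\sum_{r\ge1}f_L^{\,r-1}\,(T^i+o(1))(L+r+1)=(T^i+o(1))L .$$
This proves the claim for rational $T$. A certifier of cost $T$ also has every larger cost, so the general case follows. ∎

**Remark on termination.** Suppose that some $(\delta/3)$-correct algorithm stops almost surely on every instance. Give it the dummy pulls, and return its answer if it stops first. The combined algorithm is $\delta$-correct, stops almost surely on every instance, and satisfies the same bound.

### C.3 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Let $h(\nu)<\infty$. By Lemmas 3 and 4, for every $T>T^*(\nu)$, a certifier of cost $T$ covers $\nu$. Lemma 5 gives the upper bound, and Theorem 1 gives the lower bound. Taking $\mathcal M_0=\{\nu\}$ gives the limit of $\mathrm{OPT}_\delta(\nu)/L$.

Finally, the rules $\psi_{\lfloor n/T\rfloor}$ show that $\liminf_n\frac1n\log(1/e_n(\nu,p))\ge1/T$ for every $p<1$. Let $T\downarrow T^*(\nu)$. ∎

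**Proof of Corollary 1.** We first show that $\mathcal X_{\epsilon'}$ rounds into $\mathcal X_\epsilon$ at every $\nu$ whenever $0<\epsilon'<\epsilon$.

In case (a), return the mean of the points. Their pairwise distances are at most $2\epsilon'$. If fewer than $cR$ of them are outside $\mathcal X_{\epsilon'}(\lambda)$, then at least one is inside, so all are within $3\epsilon'$ of $f(\lambda)$. Their mean is then within $\epsilon'+2c\epsilon'$ of $f(\lambda)$, which is at most $\epsilon$ for small $c$.

In case (b), partition $\mathcal X$ into $N$ Borel cells on each of which every $\Delta(\lambda,\cdot)$ varies by at most $\epsilon-\epsilon'$. Return a fixed point of the most populated cell, and take $c=1/N$. If fewer than $R/N$ points are outside $\mathcal X_{\epsilon'}(\lambda)$, this cell contains a point of $\mathcal X_{\epsilon'}(\lambda)$. So the cell lies in $\mathcal X_\epsilon(\lambda)$.

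Let $D_\epsilon(\nu)$ be the rate of the problem $\mathcal X_\epsilon$. Lemmas 4 and 5 give an algorithm $\mathcal A_\epsilon$ whose leading constant is at most $1/\sup_{\epsilon'<\epsilon}D_{\epsilon'}(\nu)$. The function $\epsilon\mapsto D_\epsilon(\nu)$ is nondecreasing, so it is left-continuous outside a countable set. At its points of left-continuity, the constant matches Theorem 1. ∎

## D Proof of Theorem 3

**Fixed answers give certifiers.** Let $T>1/G(\nu,\neg x)$. Choose an admissible $E$ with design $\mathbf n$, and a number $\alpha$, such that $|\mathbf n|/T<\alpha<\mathbb E_\nu[\log E]$.

The rule $\psi_\ell$ multiplies $\lfloor T\ell/|\mathbf n|\rfloor$ independent copies of $E$. It returns $x$ if the product is at least $e^\ell$, and abstains otherwise. By Markov's inequality, its error is at most $e^{-\ell}$. By Hoeffding's inequality, it abstains with vanishing probability, uniformly over $\{\lambda:\mathbb E_\lambda[\log E]\ge\alpha\}$.

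With a suitable increasing affine function of $\log E$ as the probe, this is a certifier of cost $T$ that covers $\nu$. Hence $D(\nu)\ge\sup_xG(\nu,\neg x)$. Once we prove the reverse inequality, optimality follows from Lemma 5 and Theorem 1.

**The reverse inequality.** Let $0<\gamma<D(\nu)$, apply Lemma 2, and write $C_0=\mathcal X^\star(\nu)$. Define
$$q_J(W)=\sum_{j\le J}\mathbb P_\nu(\phi_j\in W).$$
This measure is supported on $C_0$ and has mass at least $Jp$. We claim that there are $J$, a point $x\in C_0$ and a Glivenko–Cantelli class $\mathcal W$ such that
$$\text{for every }\lambda\in\neg x,\text{ some }W\in\mathcal W\text{ misses }\mathcal X^\star(\lambda)\text{ and has }q_J(W)\ge M+1.\tag{3}$$

In case (a), let $\mathcal W$ be the closed half-spaces, and take $J\ge(d+1)(M+1)/p$. By the centerpoint theorem (Rado, 1946), there is an $x$ such that every closed half-space containing $x$ has mass at least $|q_J|/(d+1)$. A point outside a compact convex set lies in a closed half-space that misses this set. This gives both $x\in C_0$ and (3).

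In case (b), let $\mathcal W$ be the complements of the members of $\mathcal C$. The families
$$\mathcal F_J=\{C\in\mathcal C:q_J(\mathcal X\setminus C)<M+1\}$$
decrease with $J$. If some $\mathcal F_J$ has a common point $x\in C_0$, then (3) holds. Otherwise, by compactness, each $\mathcal F_J$ contains a finite family $\mathcal G_J$ with no common point in $C_0$. Together with the measures $q_J/|q_J|$, these form a Helly chain with $\eta_J\le(M+1)/(Jp)$. This is excluded by assumption.

Now consider the event
$$A_n=\Big\{\sup_{W\in\mathcal W}|\hat q(W)-q_J(W)|\le1\Big\}.$$
By (U1) and (U2), the $j$-th term of $\hat q$ is within $m_j^2/n$ of an average of empirical measures, each built from $\lfloor n/m_j\rfloor$ independent outputs of $\phi_j$. The Glivenko–Cantelli property and convexity of the supremum give $\mathbb P_\nu(A_n)\to1$.

For $\lambda\in\neg x$, the event $A_n$ and (3) imply $\hat q(\mathcal X\setminus\mathcal X^\star(\lambda))\ge M$. So $\mathbb P_\lambda(A_n)\le e^{-\gamma n|\mathbf a|}$ for all large $n$, uniformly in $\lambda\in\neg x$. The statistic
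$$E=\tfrac12+\tfrac12e^{\gamma n|\mathbf a|}\mathbf 1_{A_n}$$
is therefore admissible, and $\mathbb E_\nu[\log E]\ge\gamma n|\mathbf a|\,\mathbb P_\nu(A_n)-\log2$. Letting $n\to\infty$ gives $G(\nu,\neg x)\ge\gamma$. ∎

## E Proofs of Theorem 4 and Corollary 2

**The model.** A subsequence of a chain is a chain, so we may assume $\eta_j\le\exp(-4^j)$. Define
$$\delta_j=\frac{2^{-j-1}}{|\mathcal G_j|+1},\qquad t_j=\lceil j\Psi(\delta_j)\rceil,\qquad M_j=\Big\lceil\frac{2t_j^2}{\delta_j}\Big\rceil,\qquad N_j=\lceil2\exp(4^j)\rceil .$$
The alphabet is the disjoint union of the sets $B_j=[M_j]\times[N_j]$, for $j\ge1$. Every instance gives mass $2^{-j}$ to $B_j$.

For $C\in\mathcal G_j$, choose distinct distributions $u_{j,C}$ on $B_j$ whose densities with respect to the uniform distribution lie in $[1-1/M_j,1+1/M_j]$. Let $s=(s_j)_j$ range over sequences of functions $s_j:[M_j]\to[N_j]$. The model has two kinds of instances.

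- Under $\nu_s$, the conditional law on each $B_j$ is uniform on the graph of $s_j$. Its correct set is $C_0$.
- For $C\in\mathcal G_j$, the instance $\lambda_{s,j,C}$ is $\nu_s$ with the conditional law on $B_j$ replaced by $u_{j,C}$. Its correct set is $C$.

The distribution $\lambda_{s,j,C}$ determines $j$ and $C$, so the correspondence is well defined. Let $j(\delta)$ be the least $j\ge1$ with $4^j\ge L$. Then $\eta_{j(\delta)}\le\delta$.

**Proof of (i).** Let $j=j(\delta/2)$. The conditional laws on $B_1,\dots,B_{j-1}$ range over a finite set. A fixed number of samples therefore identifies them with error at most $\delta/2$. If one of them is some $u_{i,C}$, return a point of $C$. Otherwise draw the answer from $q_j$, which adds error at most $\delta/2$.

**Proof of (ii).** Fix $s$ and let $j=j(\delta)$. Sample until each $B_i$ with $i<j$ has been hit $r_i=\lceil L/4^i\rceil$ times. If the first $r_i$ hits lie on the graph of $s_i$ for every such $i$, draw the answer from $q_j$. Otherwise never stop.

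This algorithm is never wrong under any $\nu_{s'}$. Under $\lambda_{s',i,C}$ with $i<j$, it stops with probability at most $(2/N_i)^{r_i}\le\delta$. If $i\ge j$, it is wrong with probability at most $\eta_j\le\delta$.

Under $\nu_s$, it uses no samples if $j=1$. If $j\ge2$, then $4^{j-1}<L$, and its expected sample size is at most
$$\sum_{i<j}2^ir_i\le L+2^j\le L+2\sqrt L .$$

**Proof of (iii).** Draw all values of all $s_j$ independently and uniformly. Let $\bar{\mathbb P}$ be the resulting mixture of the $\mathbb P_{\nu_s}$. Fix $j$, and consider the first $t_j$ observations.

Under $\bar{\mathbb P}$, the observations in $B_j$ can be coupled with independent uniform points, unless two of them share a first coordinate. That has probability at most $t_j^2/M_j$. Replacing the uniform distribution by $u_{j,C}$ costs at most $t_j/M_j$ in total variation. So, on these observations, $\bar{\mathbb P}$ is within $\delta_j$ of the mixture of the $\mathbb P_{\lambda_{s,j,C}}$, for each $C\in\mathcal G_j$.

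Every answer lies outside $C_0$ or outside some $C\in\mathcal G_j$. A $\delta_j$-correct algorithm therefore satisfies
$$\bar{\mathbb P}(\tau_{\delta_j}\le t_j)\le\delta_j+2|\mathcal G_j|\delta_j\le2^{-j}.$$
Summing over $j$ shows that $\mathbb P_{\nu_s}(\tau_{\delta_j}\le t_j)\to0$ for almost every $s$. For such $s$, eventually $\mathbb E_{\nu_s}[\tau_{\delta_j}]\ge j\Psi(\delta_j)/2$. ∎

**Minimal families.** Suppose that $h(C_0)\ge g\ge2$. By Definition 1 and compactness, there is a minimal family $C_1,\dots,C_{g'}$ with no common point in $C_0$, where $g\le g'\le h(C_0)$. By minimality, there are *witnesses* $x_1,\dots,x_{g'}\in C_0$ such that $x_b$ lies in every member except $C_b$.

**Proof of Corollary 2.** Part (b) follows from Theorem 3 and from Theorem 4 with $\Psi(\delta)=\log(1/\delta)$.

For (a), the family $\mathcal C^{\mathbb N}$ is analytic, being a continuous image of a countable product of analytic sets. If $h(\mathcal C)<\infty$, Theorem 2 applies.

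If $h(\mathcal C)=\infty$, choose for each $j$ a set $C_{0,j}$ and a minimal family of size greater than $j$ with no common point in $C_{0,j}$. Let $\pi_j$ be uniform on its witnesses. Put $C_0=\prod_jC_{0,j}$, and let every $q_j$ equal $\bigotimes_i\pi_i$. Let $\mathcal G_j$ consist of the sets obtained from $C_0$ by replacing the $j$-th factor with a member of the $j$-th family. This is a Helly chain in $\mathcal C^{\mathbb N}$ with $\eta_j\le1/j$, so Theorem 4 applies. ∎

## F Proof of Theorem 5

**Upper bound.** Let $h=h(\nu)<\infty$, and fix $T'>T>\liminf_{\delta\to0}\mathrm{OPT}_\delta(\nu)/L$. For arbitrarily small $\delta_0$, there is a $\delta_0$-correct algorithm with $\mathbb E_\nu[\tau]\le TL_0$, where $L_0=\log(1/\delta_0)$.

Define a *run* as one dummy pull followed by this algorithm. The run abstains if it would exceed $B$ pulls, use an arm beyond the first $B$, or return an answer outside $\mathcal X^\star(\nu)$. For large $B$, it answers with $\nu$-probability at least $1-2\delta_0$. Let $t_0=T'L_0$, and take the probe
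$$s=t_0\,\mathbf 1\{\text{the run answers}\}-(\text{number of pulls of the run}).$$
For small $\delta_0$, we have $\mathbb E_\nu[s]\ge t_0(1-2\delta_0)-TL_0-1>3$.

Given an integer $r$, perform independent runs with a total budget of $t_0hr$ pulls. As soon as $hr$ answers are collected, return their rounding from Lemma 3. Abstain if the budget runs out first. A wrong result requires $r$ wrong runs among at most $t_0hr$. So the error is at most
$$\binom{\lfloor t_0hr\rfloor}{r}\delta_0^r\le(e\,t_0h\,\delta_0)^r .$$

Suppose that the budget runs out during run $n$, and imagine that run completed. Then $n\ge t_0hr/B$, and the probes of the first $n$ runs have negative sum. By Hoeffding's inequality and a union bound over $n$, this has vanishing probability as $r\to\infty$, uniformly over $\{\lambda:\mathbb E_\lambda[s]\ge1\}$.

We thus obtain a certifier that covers $\nu$, at any cost above $t_0h/(L_0-\log(e\,t_0h))$. This quantity tends to $hT'$ as $\delta_0\to0$. Lemma 5 proves (i).

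**Lower bound.** Take a minimal family $C_1,\dots,C_h$ in $C_0$, with witnesses $x_1,\dots,x_h$. The arms are the pairs $(j,i)$ with $j\ge1$ and $i\in[2^j]$, and the alphabet is $\{0,1,\dots,h\}$. Let $s=(s_j)_j$, with $s_j\in[2^j]$. Arm $(j,s_j)$ returns a nonzero symbol with probability $1/j$, and all other arms return $0$.

- Under $\nu_s$, a nonzero symbol is uniform on $[h]$. The correct set is $C_0$.
- Under $\lambda_{s,b}$, a nonzero symbol from arm $(j,s_j)$ equals $b$ with probability $e^{-j}/h$, and is otherwise uniform on $[h]\setminus\{b\}$. The correct set is $C_b$.

An algorithm designed for $\nu_s$ sets $j=\lceil L\rceil$, pulls $(j,s_j)$ until it sees a symbol $b\ne0$, and returns $x_b$. It is $\delta$-correct, and it uses $\lceil L\rceil$ pulls in expectation under $\nu_s$.

Now consider any $\delta$-correct algorithm. Fix $T<h$ and $\epsilon>0$ with $T/h+2\epsilon\le1$. Put $t=\lfloor TL\rfloor$ and $j_0=\lceil\sqrt L\rceil$. Let $H$ be the event that an arm $(j,s_j)$ with $j>j_0$ is pulled within $t$ rounds.

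Draw $s$ uniformly. Until $H$ occurs, the trajectory agrees with the one in which all arms with $j>j_0$ return $0$. That trajectory is independent of $(s_j)_{j>j_0}$. Hence the average of $\mathbb P_{\nu_s}(H)$ is at most $t2^{-j_0}$, which tends to $0$.

Fix $s$ and $b$. Stop the trajectory at time $\min(\tau_\delta,t)$, or just before $H$ occurs. The log-likelihood ratio of $\nu_s$ to $\lambda_{s,b}$ is at most $S_b$, the sum of $j$ over the pulls of arms $(j,s_j)$ that return $b$. Under $\nu_s$, each increment of $S_b$ has conditional mean at most $1/h$ and conditional second moment at most $j_0$. By Chebyshev's inequality,
$$\mathbb P_{\nu_s}\big(S_b>(1-\epsilon)L\big)\le\frac{tj_0}{(\epsilon L)^2}\to0 .$$
A change of measure gives
$$\mathbb P_{\nu_s}\big(\tau_\delta\le t,\ H^c,\ \hat x\notin C_b,\ S_b\le(1-\epsilon)L\big)\le e^{(1-\epsilon)L}\delta=\delta^\epsilon .$$

Every answer lies outside $C_0$ or outside some $C_b$. So the average over $s$ of $\mathbb P_{\nu_s}(\tau_\delta\le TL)$ tends to $0$. Choose $T_i\uparrow h$ and $\delta_i\to0$ for which these averages are summable. Then, for almost every $s$, we have $\limsup_{\delta\to0}\mathbb E_{\nu_s}[\tau_\delta]/L\ge h$. ∎

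## References

- O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy (2020). Proper learning, Helly number, and an optimal SVM bound. *COLT*.
- L. Breiman (1996). Bagging predictors. *Machine Learning* 24.
- H. Chernoff (1959). Sequential design of experiments. *Annals of Mathematical Statistics* 30.
- R. Degenne and W. M. Koolen (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- R. Degenne and G. Serré (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
- R. M. Dudley (1999). *Uniform Central Limit Theorems*. Cambridge University Press.
- A. Garivier and E. Kaufmann (2016). Optimal best arm identification with fixed confidence. *COLT*.
- M. Hayashi and H. Yamasaki (2025). The generalized quantum Stein's lemma and the second law of quantum resource theories. *Nature Physics*.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.
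- K. Kuratowski and C. Ryll-Nardzewski (1965). A general theorem on selectors. *Bulletin de l'Académie Polonaise des Sciences* 13.
- S. Minsker (2023). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. *Mathematical Statistics and Learning*.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- D. Ornstein and B. Weiss (1983). The Shannon–McMillan–Breiman theorem for a class of amenable groups. *Israel Journal of Mathematics* 44.
- R. Poiani, M. Bernasconi and A. Celli (2026). Pure exploration with infinite answers. *AISTATS*. arXiv:2505.22473.
- R. Rado (1946). A theorem on general measure. *Journal of the London Mathematical Society* 21.
- A. Ram and A. Ramdas (2026). The optimal betting wealth growth rate. arXiv:2604.25280.
- A. Ramdas (2026). A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752.
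- R. Sun, F. Liu and Y. Liu (2027). Which answers must be kept exactly? arXiv:2612.48463.
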